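# Upper Bounds on the Expected Value of a Convex Function from Gradient Moments, with Optimal Worst-Case Order for Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Birge–Teboulle bound on $E\phi(X)$ is sharpened by means of joint moments of $X$ and a subgradient $Y\in\partial\phi(X)$. If $|X|\le R$ and $|Y|\le L$ in $\mathbb R^n$, moments of degree $k\ge1$ in $X$ and $\ell\ge1$ in $Y$ give a bound that never exceeds theirs and has error at most $169RLn^2/((n+k)(n+\ell))$. No bound built on these moments has a smaller worst-case error, except by an absolute factor. For bounded data on the line and moments of a given total degree, we also find the exact asymptotic constant.

**Keywords:** Bounds, Convex Functions, Conjugate Functions, Moment Problems, Stochastic Programs

## 1. INTRODUCTION

Expected recourse costs and expected utilities often have to be replaced by bounds computed from a few simpler integrals. For a convex function $\phi$ with conjugate $\phi^*$ and $Y=\nabla\phi(X)$, Birge and Teboulle [1989, Theorem 3.1] proved that

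$$E\phi(X)\le C:=EX^TY-\phi^*(EY). \tag{1.1}$$

Their examples show that $C$ can be accurate, but also that it can be much worse than the classical bounds. We improve (1.1) and determine how much accuracy gradient moments can provide.

The upper bounds of Edmundson and Madansky (Madansky [1959]) and of Gassmann and Ziemba [1986] use the mean and the support. Ben-Tal and Hochman [1972] add the mean absolute deviation, and Huang, Ziemba and Ben-Tal [1977] condition on a partition. Edirisinghe [1996] and Dokov and Morton [2005] obtain lower bounds from second moments, and Dokov and Morton [2002] obtain upper bounds from moments of any degree. On an interval, $k$ moments determine the expectation of a Lipschitz function to order $1/k$ (see Kong and Valiant [2017]). Convexity does not improve this order, by the theorem of Bernstein [1914] on $|x|$. Gradient bounds related to (1.1) appear in Slater [1981] and Matić and Pečarić [2000]. The bounds of Liao and Berg [2019] depend on curvature information.

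Our bounds use the *joint moments of order $(k,\ell)$*,

$$EX^\alpha Y^\beta,\qquad |\alpha|\le k,\quad |\beta|\le \ell,$$

and require no smoothness. The main result (Theorems 3.2 and 5.1) concerns $|X|\le R$, $|Y|\le L$ and $k,\ell\ge1$. We construct a bound $C_{k,\ell}$ such that

$$E\phi(X)\le C_{k,\ell}\le C,\qquad C_{k,\ell}-E\phi(X)\le 169\,RL\,\frac{n}{n+k}\cdot\frac{n}{n+\ell}. \tag{1.2}$$

In the worst case this error is optimal up to a factor independent of $n,k,\ell$, even among bounds that use complete knowledge of $\phi$. Thus moments of $X$ alone, or moments linear in the gradient as in (1.1), cannot beat the order $n/(n+k)$, whereas the choice $\ell=k$ squares it.

The bounds (1.2) need more integrals than (1.1). Section 2 first gives an improvement on a bounded interval that needs only the mean in addition. Section 3 constructs the bounds in $\mathbb R^n$. Section 4 contains examples, and Section 5 proves optimality. Section 6 reduces the number of integrals and finds the sharp constant on the line. Section 7 concludes.

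## 2. AN UPPER BOUND IN $\mathbb R$

The following assumptions hold in every section. The function $\phi:\mathbb R^n\to(-\infty,+\infty]$ is proper and convex, and $Y\in\partial\phi(X)$ almost surely. The variables $\phi(X)$, $Y$ and $X^TY$ are integrable. We write $s=EX^TY$, $m=EY$ and, when it exists, $\bar x=EX$. Fenchel's equality $\phi(X)+\phi^*(Y)=X^TY$ gives

$$E\phi(X)=s-E\phi^*(Y). \tag{2.1}$$

**Theorem 2.1** Let $n=1$, $a\le X\le b$ and $a<\bar x<b$, with $a,b$ finite. Put $p_0=(b-\bar x)/(b-a)$ and $p_1=1-p_0$, and let $EM=p_0\phi(a)+p_1\phi(b)$ be the Edmundson–Madansky bound. Then

$$E\phi(X)\le C_1:=s-p_0\phi^*\Big(\frac{bm-s}{b-\bar x}\Big)-p_1\phi^*\Big(\frac{s-am}{\bar x-a}\Big)\le\min(C,EM). \tag{2.2}$$

If $\phi^*$ is strictly convex on its domain and $C>E\phi(X)$, then $C_1<C$.

**Proof:** Let $w_0=(b-X)/(b-a)$ and $w_1=1-w_0$. Then $p_j=Ew_j$, and the arguments of $\phi^*$ in (2.2) are $m_j=E(w_jY)/p_j$. Jensen's inequality, used twice, gives

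$$E\phi^*(Y)\ge p_0\phi^*(m_0)+p_1\phi^*(m_1)\ge\phi^*(m).$$

By (2.1), $E\phi(X)\le C_1\le C$. Since $aw_0+bw_1=X$, we also have

$$p_0\phi^*(m_0)+p_1\phi^*(m_1)\ge p_0(am_0-\phi(a))+p_1(bm_1-\phi(b))=s-EM.$$

If $\phi^*$ is strictly convex and $C_1=C$, then $m_0=m_1=m$. Hence $s=\bar xm$ and $C=E(Xm-\phi^*(m))\le E\phi(X)$. □

## 3. UPPER BOUNDS IN $\mathbb R^n$

By *weights* we mean finitely many nonnegative random variables $w_j$ with sum one. Omitting those with mean zero, put

$$p_j=Ew_j,\qquad m_j=\frac{E(w_jY)}{p_j},\qquad C_w=s-\sum_jp_j\phi^*(m_j). \tag{3.1}$$

Weighted forms of Jensen's inequality are familiar from the partition and second-order bounds cited above. We apply them to $\phi^*$ through (2.1). This route is due to Birge and Teboulle, whose refinement (6.9) is the case of the indicators of $\{Y\ge m\}$ and $\{Y<m\}$ in $\mathbb R$.

**Theorem 3.1** For all weights, $E\phi(X)\le C_w\le C$. If $X$ is integrable, then for any points $\xi_j$,

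$$C_w-E\phi(X)\le\sum_jE\,w_j(X-\xi_j)^T(Y-m_j). \tag{3.2}$$

If $\sum_jw_jv_j=X$ for fixed points $v_j$, then also $C_w\le\sum_jp_j\phi(v_j)$.

**Proof:** Jensen's inequality gives $E\phi^*(Y)\ge\sum p_j\phi^*(m_j)\ge\phi^*(m)$, which proves the first assertion. Next,

$$\phi^*(m_j)\ge X^Tm_j-\phi(X)=\phi^*(Y)-X^T(Y-m_j).$$

Multiply by $w_j$, take expectations and sum. Since $Ew_j(Y-m_j)=0$, this gives (3.2). The last assertion follows from $\phi^*(m_j)\ge v_j^Tm_j-\phi(v_j)$ and $\sum p_jv_j^Tm_j=s$. □

The right side of (3.2) is bilinear, so localization in $X$ and localization in $Y$ multiply. We localize with spherical kernels of the type introduced by Newman and Shapiro [1964]. Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$, and put

$$\varepsilon_k=\min\Big(1,\frac{13n}{n+k+1}\Big).$$

**Lemma 3.1** For each $k\ge0$ there are finitely many polynomials $W^k_j$ of degree at most $k$ and points $\xi^k_j$ such that, for $x\in\mathbb B$,

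$$W_j^k(x)\ge0,\qquad\sum_jW^k_j(x)=1,\qquad\sum_jW_j^k(x)|x-\xi_j^k|^2\le\varepsilon_k^2 .$$

**Proof:** Let $\mu$ be the law of one coordinate of a uniform point on the sphere $S^n\subset\mathbb R^{n+1}$, and put $\nu=(n-1)/2$. The orthonormal (Gegenbauer) polynomials of $\mu$ satisfy $tq_j=b_{j+1}q_{j+1}+b_jq_{j-1}$, where $b_j>0$ and, for $\nu>0$,

$$4b_j^2=1-\frac{\nu(\nu-1)}{(j+\nu)(j+\nu-1)}\ge1-\frac{\nu^2}{(j+\nu)^2}\qquad(j\ge1).$$

The lower estimate also holds for $\nu=0$, where $b_j\ge1/2$.

Put $h=\lfloor k/2\rfloor$, $i=\lfloor k/4\rfloor$ and $M=h-i+1$. Let $g$ be the polynomial $\sum_{j=1}^M\sin\frac{j\pi}{M+1}\,q_{i+j-1}$, normalized in $L^2(\mu)$. The recurrence gives

$$\lambda:=\int tg^2\,d\mu\ge\Big(1-\frac{\nu^2}{(i+1+\nu)^2}\Big)^{1/2}\cos\frac{\pi}{M+1}.$$

Since $i+1\ge(k+1)/4$ and $M+1\ge(k+7)/4$,

$$1-\lambda^2\le\frac{\nu^2}{(i+1+\nu)^2}+\frac{\pi^2}{(M+1)^2}\le\frac{(4+16\pi^2)n^2}{(n+k+1)^2}.$$

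Thus $1-\lambda^2\le\varepsilon_k^2$.

By Carathéodory's theorem there are finitely many $u_j\in S^n$ and $\omega_j>0$ that reproduce the spherical mean of every polynomial of degree at most $2h+1$. For $z\in S^n$ it follows that

$$\sum_j\omega_jg(u_j^Tz)^2=1,\qquad\sum_j\omega_jg(u_j^Tz)^2|z-\lambda u_j|^2=1-\lambda^2 .$$

For $x\in\mathbb B$ let $z_\pm=(x,\pm\sqrt{1-|x|^2})$, and set

$$W^k_j(x)=\tfrac12\omega_j\big[g(u_j^Tz_+)^2+g(u_j^Tz_-)^2\big].$$

Odd powers of the square root cancel, so this is a polynomial of degree at most $2h$. Take $\xi^k_j$ to be the projection of $\lambda u_j$ onto $\mathbb R^n$. Projection does not increase distances, and the lemma follows. □

**Theorem 3.2**

(a) Let $|X|\le R$, $|Y|\le L$ and $k,\ell\ge1$. Let $C_{k,\ell}$ be the bound (3.1) for the weights $w_{ij}=W_i^k(X/R)\,W_j^{\ell-1}(Y/L)$. It is computed from the joint moments of order $(k,\ell)$ and finitely many values of $\phi^*$. It satisfies $E\phi(X)\le C_{k,\ell}\le C$ and

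$$C_{k,\ell}-E\phi(X)\le RL\,\varepsilon_k\varepsilon_{\ell-1}\le\frac{169\,RL\,n^2}{(n+k)(n+\ell)}. \tag{3.3}$$

(b) Without boundedness assumptions, the bounds (3.1) for the weights $W^k_j(Y/(1+|Y|))$ lie in $[E\phi(X),C]$ and converge to $E\phi(X)$ as $k\to\infty$.

**Proof:** (a) The polynomials $w_{ij}$, $w_{ij}Y$ and $X^TY$ have degree at most $k$ in $X$ and $\ell$ in $Y$. Lemma 3.1 gives

$$\sum_{i,j}Ew_{ij}|X-R\xi^k_i|^2\le R^2\varepsilon_k^2.$$

A weighted mean minimizes the weighted squared deviation, so also

$$\sum_{i,j}Ew_{ij}|Y-m_{ij}|^2\le\sum_{i,j}Ew_{ij}|Y-L\xi_j^{\ell-1}|^2\le L^2\varepsilon_{\ell-1}^2 .$$

Now apply the Cauchy–Schwarz inequality to (3.2).

(b) Put $\hat Y=Y/(1+|Y|)$ and $T_\gamma(z)=z/\max(1-|z|,\gamma)$ for $0<\gamma<1$. Each $T_\gamma$ is Lipschitz, and $E|Y-T_\gamma(\hat Y)|\to0$ as $\gamma\to0$ by dominated convergence. For every point $z$ we have $Ew_j|Y-m_j|\le2Ew_j|Y-z|$. Taking $z=T_\gamma(\xi_j^k)$ gives

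$$\delta_k:=\sum_jEw_j|Y-m_j|\le2E|Y-T_\gamma(\hat Y)|+2\,\mathrm{Lip}(T_\gamma)\,\varepsilon_k .$$

Hence $\delta_k\to0$.

The closed proper convex function $\phi^*$ is the increasing limit of Lipschitz convex functions $\psi_N$, and

$$\sum_jp_j\phi^*(m_j)\ge E\psi_N(Y)-\mathrm{Lip}(\psi_N)\,\delta_k.$$

Let $k\to\infty$ and then $N\to\infty$. Monotone convergence and (2.1) give $\limsup_k C_w\le E\phi(X)$, and Theorem 3.1 gives the rest. □

**Remark 3.1** An improvement from $\bar x,m,s$ alone is also available in $\mathbb R^n$. Let $\phi$ be finite, and let $X$ lie in a polytope with vertices $v_i$. For convex $h$, the Gassmann–Ziemba bound on $Eh(X)$ is

$$GZ(h)=\max\Big\{\sum\lambda_ih(v_i):\lambda\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iv_i=\bar x\Big\}.$$

The subgradient inequality between $X$ and $(1-t)a+tX$ gives

$$E\phi(X)\le\inf_{0\le t\le1,\ a\in\mathbb R^n}\Big\{(1-t)(s-a^Tm)+GZ\big(\phi((1-t)a+t\,\cdot\,)\big)\Big\}.$$

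The choices $t=0$ and $t=1$ recover $C$ and $GZ(\phi)$. If $\nabla\phi(a)=m$ for some $a$, the expression in braces is $C-t(s-\bar x^Tm)+o(t)$. Since $s-\bar x^Tm\ge C-E\phi(X)$ by (3.2), the infimum is then strictly below $C$ unless $C$ is exact. □

## 4. COMPARISONS WITH OTHER BOUNDS IN $\mathbb R$

The first two examples are Examples 4.3 and 4.2 of Birge and Teboulle. We denote the Ben-Tal–Hochman bound by $BH$.

**Example 4.1** Let $\phi(x)=1-\sqrt{1-(x-1)^2}$ on $[0,2]$, and let $X$ have density $2\phi/(4-\pi)$. Then $\bar x=1$, $m=0$, $s=(3\pi-4)/(12-3\pi)$ and $\phi^*(y)=y+\sqrt{1+y^2}-1$. Hence $C_1=s+1-\sqrt{1+s^2}$, and

$$E\phi(X)\approx0.447<C_1\approx0.775<BH\approx0.777<EM=1<C\approx2.107 .$$

About four fifths of the error of $C$ is removed without a new gradient integral. □

**Example 4.2** Let $\phi(x)=-\ln(1-x^2)$, and let $X$ have density $\frac32(1-x^2)$ on $[0,1]$. Then $\bar x=3/8$, $m=3/2$ and $s=1$, so that

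$$E\phi(X)\approx0.280<C_1=1-\tfrac58\phi^*(\tfrac45)-\tfrac38\phi^*(\tfrac83)\approx0.459<C\approx0.535,$$

while $EM=BH=+\infty$. □

The bound $C_1$ does not always beat $BH$, which uses different information. For $\phi(x)=x^2$ and $X$ uniform on $[0,1]$, we have $C_1=7/18$ and $BH=3/8$.

**Example 4.3** For $0\le X\le1$ take $w_j=\binom kjX^j(1-X)^{k-j}$. Since $\sum_j(j/k)w_j=X$, Theorem 3.1 gives $C_w\le\sum_jp_j\phi(j/k)$. Thus $C_w$ is at least as good as both $C$ and the Bernstein polynomial bound of Dokov and Morton [2002]. □

## 5. COMPARISON WITH ALL MOMENT BOUNDS IN $\mathbb R^n$

**Theorem 5.1** There is an absolute constant $c>0$ with the following property. For all $n,k,\ell\ge1$ and $R,L>0$ there are a convex, $L$-Lipschitz, $C^\infty$ function $\phi$ on $\mathbb R^n$ and finitely supported random vectors $X,X'$ in $R\mathbb B$ such that $(X,\nabla\phi(X))$ and $(X',\nabla\phi(X'))$ have the same joint moments of order $(k,\ell)$, and

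$$E\phi(X')-E\phi(X)\ge\frac{c\,RL\,n^2}{(n+k)(n+\ell)}. \tag{5.1}$$

A valid upper bound that depends only on $\phi,R,L$ and these moments is at least $E\phi(X')$. Its error at $X$ is therefore at least the right side of (5.1). The case $\ell=1$ covers, in particular, all bounds that use moments of $X$ alone.

The proof needs three lemmas. The first adapts the standard duality between moment matching and uniform approximation. Call a compact set $\Gamma\subset\mathbb B\times\mathbb B\times\mathbb R$ *admissible* if

$$v'>v+y^T(x'-x)\quad\text{for all distinct }(x,y,v),(x',y',v')\in\Gamma. \tag{5.2}$$

**Lemma 5.1** Let $\Gamma$ be admissible, and let $\mathcal V$ be a finite-dimensional space of continuous functions of $(x,y)$ containing the constants. Suppose that $\max_\Gamma|v-P(x,y)|\ge\Delta>0$ for all $P\in\mathcal V$. Then there are a convex, 1-Lipschitz, $C^\infty$ function $\phi$ and finitely supported $X,X'$ in $\mathbb B$ with

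$$EP(X,\nabla\phi(X))=EP(X',\nabla\phi(X'))\quad(P\in\mathcal V),\qquad E\phi(X')-E\phi(X)\ge2\Delta.$$

**Proof:** The Hahn–Banach and Riesz theorems give a signed measure on $\Gamma$ of total variation one that annihilates $\mathcal V$ and gives $v$ an integral of at least $\Delta$. Its total mass is zero, so it equals $(\mu'-\mu)/2$ for probability measures $\mu,\mu'$. By Carathéodory's theorem, we may replace these by finitely supported probability measures with the same integrals of $v$ and of all $P\in\mathcal V$.

Take the maximum of the affine functions $v+y^T(\cdot-x)$ over the two supports. By (5.2), near each support point $x$ the maximum equals the affine function belonging to that point. Convolve with an even smooth probability density of sufficiently small support. The resulting $\phi$ has $\phi(x)=v$ and $\nabla\phi(x)=y$ on both supports. Let $X,X'$ be the first components under $\mu,\mu'$. □

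We next need a gradient that rises over a short distance $r$ and is a rational function with few poles near the origin. The construction starts from the product used by Newman [1964] to approximate $|x|$. We use different nodes, and a correcting factor that makes the function monotone.

**Lemma 5.2** There are absolute constants $c_1>0$ and $K\ge1$ such that, for every $0<r\le1/2$, there is an odd real rational function $f$, finite at infinity, with these properties:

(i) $f$ is strictly increasing on $[-1,1]$, $f(1)\le1$, and $f(t)\ge c_1t/r$ for $0\le t\le r$.

(ii) Its poles, listed with multiplicity, are $\pm\mathrm ia_j$ with $a_j>0$ and $\sum_j(1+1/a_j)\le K/r$.

**Proof:** Let $d$ be the least even integer with $d^2\ge1/r$. Put

$$Q(z)=\prod_{j=1}^d\frac{j^2-z}{j^2+z},\qquad H=\frac{1-Q}{1+Q},\qquad f(rz)=\frac{H(z)}{25}\Big(\frac{1+z^2}{2+z^2}\Big)^q,$$

where $q$ is an absolute positive integer fixed below. Since $Q(-z)=1/Q(z)$ and $Q(\infty)=1$, the function $f$ is odd and finite at infinity.

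On $[0,1]$, $Q$ is strictly decreasing and $0\le Q\le(1-z)/(1+z)$. Thus $H$ is strictly increasing and $z\le H\le1$. This gives monotonicity on $[0,r]$ and the lower estimate in (i), with $c_1=2^{-q}/25$.

For $1\le z\le d^2$ put $\theta_j=\min(z/j^2,j^2/z)$ and $\Theta=\sum_j\theta_j$. The terms with $j\le\sqrt z$ give

$$\Theta\ge\frac{\lfloor\sqrt z\rfloor^3}{3z}\ge\frac{\sqrt z}{24}.$$

The $j$th factor of $Q$ has modulus $(1-\theta_j)/(1+\theta_j)\le e^{-2\theta_j}$, and its derivative has modulus at most $2\theta_j/z$. Hence $|Q|\le e^{-2\Theta}$ and $|zQ'|\le2e^2\Theta e^{-2\Theta}$. It follows that $0<H\le\coth(1/24)<25$ and

$$\Big|\frac{zH'}{H}\Big|=\frac{2|zQ'|}{1-Q^2}\le\frac{2e^2\Theta}{\sinh2\Theta}\le\frac A{z^2}$$

for an absolute constant $A$, because $\Theta^5/\sinh2\Theta$ is bounded. On the other hand,

$$z\frac{d}{dz}\ln\frac{1+z^2}{2+z^2}=\frac{2z^2}{(1+z^2)(2+z^2)}\ge\frac1{3z^2}.$$

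Any fixed integer $q>3A$ therefore gives (i).

The poles of $H$ solve $Q=-1$. They are purely imaginary, because $|Q|=1$ only on the imaginary axis. We have $Q(\mathrm iv)=e^{-2\mathrm i\psi(v)}$ with $\psi(v)=\sum_j\arctan(v/j^2)$ and $\psi'>0$. So the poles are simple and lie at $\pm\mathrm iv_j$, where $\psi(v_j)=(j-\frac12)\pi$ and $1\le j\le d/2$. For $v>0$,

$$\psi(v)\le\int_0^\infty\min(\pi/2,v/\tau^2)\,d\tau\le\pi\sqrt v.$$

Hence $v_j\ge(j-\frac12)^2$ and $\sum1/v_j<5$. The correcting factor adds poles of order at most $q$ at $z=\pm\mathrm i\sqrt2$. Therefore

$$\sum_j(1+1/a_j)\le d/2+q+(5+q)/r\le(2q+7)/r .\qquad\square$$

For this $f$, let $\mathcal R_{k,\ell}$ be the span of the functions $t^if(t)^j$ with $0\le i\le k$ and $0\le j\le\ell$. Put $\Lambda=k+K\ell/r$.

**Lemma 5.3** Let $1/(2\Lambda)\le\rho<1$, and define $t_0\in[0,\rho)$ by $(\rho^2-t_0^2)/(1-t_0^2)=1/(2\Lambda)^2$. If $g\in\mathcal R_{k,\ell}$ is even and $g(t)=O(t^{2D})$ at $0$ for an integer $D\ge0$, then

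$$|g(t_0)|\le3e^{-D/(\rho\Lambda)}\max_{[\rho,1]}|g| .$$

**Proof:** We use the Bernstein–Walsh argument. Since $g$ is even, the substitution $t^2=(\rho^2-\zeta^2)/(1-\zeta^2)$ turns it into a rational function $G(\zeta)$. The map $\zeta\mapsto t^2$ sends the extended imaginary axis onto $[\rho^2,1]$. It sends the right half-plane conformally onto the complement of this interval in the Riemann sphere.

The function $G$ vanishes to order at least $D$ at $\rho$. Its poles $\zeta_p$ in the right half-plane are among the point $1$, with order at most $k/2$, and the points $\sqrt{(\rho^2+a_j^2)/(1+a_j^2)}$, each listed $\ell$ times. By Lemma 5.2(ii), $\sum_p1/\zeta_p\le\Lambda$, counting multiplicities.

The function

$$G(\zeta)\Big(\frac{\rho+\zeta}{\rho-\zeta}\Big)^D\prod_p\frac{\zeta_p-\zeta}{\zeta_p+\zeta}$$

has no pole in the closed right half-plane or at infinity, and has modulus $|G|$ on the imaginary axis. The maximum principle at $\zeta_0=1/(2\Lambda)$ gives

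$$|g(t_0)|\le\Big(\frac{\rho-\zeta_0}{\rho+\zeta_0}\Big)^D\prod_p\frac{1+\zeta_0/\zeta_p}{1-\zeta_0/\zeta_p}\ \max_{[\rho,1]}|g|,$$

where the first factor is $1$ if $D=0$. That factor is at most $e^{-2D\zeta_0/\rho}$. Since $\sum_p\zeta_0/\zeta_p\le1/2$ and $(1+u)/(1-u)\le9^u$ on $[0,1/2]$, the product is at most $3$. □

**Proof of Theorem 5.1:** By scaling we may take $R=L=1$. Let $\mathcal P_{k,\ell}$ be the space of polynomials of degree at most $k$ in $x$ and $\ell$ in $y$. By Lemma 5.1, it suffices to find an admissible set on which the distance from $v$ to $\mathcal P_{k,\ell}$ is at least an absolute multiple of $n^2/((n+k)(n+\ell))$.

The map $(x,y,v)\mapsto(y,x,x^Ty-v)$ preserves admissibility. Since $x^Ty\in\mathcal P_{k,\ell}$, it also preserves this distance when $k$ and $\ell$ are exchanged. We may therefore assume $\ell\le k$. Put

$$r=\frac{n+\ell}{2(n+k)},\qquad\text{so that}\qquad1\le r\Lambda\le(K+1)(n+\ell). \tag{5.3}$$

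Take $f$ from Lemma 5.2 and let $F(t)=\int_0^tf$. The function $F$ is even and strictly convex on $[-1,1]$.

*The case $n\ge2$.* Put

$$D=\lceil3r\Lambda\rceil,\qquad\delta=\frac{n-1}{6(2D+n-1)},\qquad\eta=\frac{c_1r\delta^2}{9}.$$

By (5.3), $\delta$ is at least an absolute multiple of $n/(n+\ell)$. So $\eta$ is at least an absolute multiple of $n^2/((n+k)(n+\ell))$.

By comparison of volumes, a maximal $\delta$-separated set in the ball of radius $1/2$ in $\mathbb R^{n-1}$ has at least

$$(2\delta)^{-(n-1)}=\Big(\frac{3(2D+n-1)}{n-1}\Big)^{n-1}>\binom{2D+n-1}{n-1}$$

points. Lift them to the upper hemisphere. This gives unit vectors $u_i\in\mathbb R^n$ with $0\le u_i^Tu_j\le1-\delta^2/2$ for $i\ne j$.

Their number exceeds the dimension of the space of forms of degree $2D$. So there are numbers $\sigma_i$ with $\sum|\sigma_i|=1$ and

$$\sum_i\sigma_iu_i^\gamma=0\qquad\text{whenever }|\gamma|\text{ is even and }|\gamma|\le2D. \tag{5.4}$$

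Here the lower even degrees follow by multiplying by powers of $|u|^2$. Define

$$\Gamma=\big\{\big(tu_i,\ f(t)u_i,\ F(t)+\eta\,\mathrm{sgn}\,\sigma_i\big):\ r\le|t|\le1,\ \text{all }i\big\}.$$

To check (5.2), let the two triples have parameters $(t,i)$ and $(t',j)$. If $i=j$, use the strict convexity of $F$. If $i\ne j$, convexity gives $v+y^T(x'-x)\le F(t'u_i^Tu_j)+\eta$, while

$$F(t')-F(t'u_i^Tu_j)\ge\tfrac12r\delta^2f(r/2)\ge\tfrac14c_1r\delta^2>2\eta .$$

Thus $\Gamma$ is admissible.

Suppose that $P\in\mathcal P_{k,\ell}$ and $|v-P|\le\kappa\eta$ on $\Gamma$. Set

$$g(t)=\frac1{2\eta}\sum_i\sigma_i\big[P(tu_i,f(t)u_i)+P(-tu_i,-f(t)u_i)\big].$$

This is an even member of $\mathcal R_{k,\ell}$. Monomials of odd total degree cancel, and those of even total degree at most $2D$ vanish by (5.4). Since $f(0)=0$, we get $g(t)=O(t^{2D})$.

The same average applied to $v$ equals $1$, because $\sum\sigma_i=0$ and $\sum|\sigma_i|=1$. Hence $|1-g|\le\kappa$ on $[r,1]$. Apply Lemma 5.3 with $\rho=r$, once to $g$ and once (with $0$ in place of $D$) to $1-g$. We obtain

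$$1\le|1-g(t_0)|+|g(t_0)|\le3\kappa+3e^{-3}(1+\kappa).$$

This forces $\kappa>1/4$, so the distance is at least $\eta/4$.

*The case $n=1$.* Put $\rho=1/(4\Lambda)\le r$ and $\eta=c_1\rho^2/(3r)$. By (5.3), $\eta=c_1r/(48(r\Lambda)^2)$ is at least an absolute multiple of $1/((1+k)(1+\ell))$. Define

$$\Gamma=\big\{\big(t,\ f(t),\ F(t)+\eta\,\mathrm{sgn}\,t\big):\ \rho\le|t|\le1\big\}.$$

For $t,t'$ of equal sign, (5.2) follows from strict convexity. For opposite signs it follows from

$$F(t')-F(t)-f(t)(t'-t)\ge\rho f(\rho)\ge3\eta .$$

Suppose that $P\in\mathcal P_{k,\ell}$ and $|v-P|\le\kappa\eta$ on $\Gamma$. The odd function

$$g(t)=\frac{P(t,f(t))-P(-t,-f(t))}{2\eta}$$

satisfies $|1-g|\le\kappa$ on $[\rho,1]$. Apply Lemma 5.3 to the even function $1-g^2\in\mathcal R_{2k,2\ell}$, with $D=0$. Now $\Lambda$ is replaced by $2\Lambda$, so $t_0=0$. We obtain $1\le3\kappa(2+\kappa)$, and hence $\kappa>1/7$. □

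## 6. REFINEMENTS IN $\mathbb R^n$ AND $\mathbb R$

Throughout this section $|X|\le R$ and $|Y|\le L$. A single variable,

$$Z=\tfrac12(X/R+Y/L)\in\mathbb B,$$

can localize $X$ and $Y$ together. This is the parametrization of a monotone graph due to Minty [1962]; Dudley [1974] uses a related device for convex bodies. The resulting bound has optimal order even when the competing integrals are not moments.

**Theorem 6.1** For $k\ge0$, let $\hat C_k$ be the bound (3.1) for the weights $W_j^k(Z)$. It uses $N=(n+1)\binom{n+k}n$ scalar expectations, and

$$E\phi(X)\le\hat C_k\le C,\qquad\hat C_k-E\phi(X)\le RL\,\varepsilon_k^2\le(26e)^2RL\,N^{-2/n}.$$

Conversely, fix any $N$ continuous functions $g_j(x,y)$, independently of $\phi$. Every valid upper bound depending only on $\phi,R,L$ and the numbers $Eg_j(X,Y)$ has worst-case error at least $\frac25RL(N+2)^{-2/n}$.

**Proof:** Take $R=L=1$. The expectations needed are $s$, $EZ^\alpha$ for $1\le|\alpha|\le k$, and $EZ^\alpha Y$ for $|\alpha|\le k$.

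In (3.2) choose $\xi_j=E(w_jX)/p_j$. Then $z_j=(\xi_j+m_j)/2$ is the weighted mean of $Z$. Since $a^Tb\le|a+b|^2/4$,

$$\hat C_k-E\phi(X)\le\sum_jEw_j|Z-z_j|^2\le\sum_jEw_j|Z-\xi^k_j|^2\le\varepsilon_k^2 .$$

The estimate in terms of $N$ follows from $N^{1/n}\le2e(n+k)/n$.

For the converse, comparison of volumes gives $N+2$ points $x_i\in\mathbb B$ at mutual distances at least $\delta=(N+2)^{-1/n}$. Choose $\sigma_i$ with $\sum|\sigma_i|=1$, $\sum\sigma_i=0$ and $\sum_i\sigma_ig_j(x_i,x_i)=0$ for all $j$. After a change of sign, $\sum\sigma_i|x_i|^2\ge0$. Put

$$v_i=\tfrac12|x_i|^2+\tfrac15\delta^2\,\mathrm{sgn}\,\sigma_i .$$

The triples $(x_i,x_i,v_i)$ form an admissible set, because $\delta^2/2>2\delta^2/5$. For every $P$ in the span of $1,g_1,\dots,g_N$ we have $\sum\sigma_i(v_i-P(x_i,x_i))\ge\delta^2/5$. Now apply Lemma 5.1. □

On the line the constant can be identified. Let $e_d$ be the supremum of $E\phi(X')-E\phi(X)$ over all convex $\phi$ and all pairs $(X,Y)$, $(X',Y')$ that satisfy our assumptions and have equal joint moments of total degree at most $d$. This is the worst-case error of the best upper bound based on those moments.

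**Theorem 6.2** For $n=1$,

$$\lim_{d\to\infty}d^2e_d=\frac{\pi^2}2RL .$$

**Proof:** Take $R=L=1$ and $d\ge2$.

*Upper estimate.* The Moreau envelope $M_\phi(u)=\inf_a\{\phi(a)+(u-a)^2/2\}$ has a nondecreasing, 1-Lipschitz derivative, and $M_\phi(X+Y)=\phi(X)+Y^2/2$. Hence

$$\phi(X)=V(Z)+Z^2-Y^2/2,\qquad V(z):=M_\phi(2z)-z^2, \tag{6.1}$$

and $V'$ is 2-Lipschitz.

Let $A_d(h)$ denote the uniform distance from a $2\pi$-periodic function $h$ to the trigonometric polynomials of degree at most $d$. The Favard–Akhiezer–Krein inequalities (DeVore and Lorentz [1993], Chapter 7) state that

$$A_d(h)\le\frac{\pi\,\mathrm{Lip}(h)}{2(d+1)},\qquad A_d(h)\le\frac{\pi^2A_d(h'')}{8(d+1)^2},$$

when $h$, respectively $h'$, is Lipschitz. In approximating $V$ we may subtract a linear function and assume $V'(0)=0$. For $h(\tau)=V(\cos\tau)$ we have, almost everywhere,

$$h''=V''(\cos\tau)\sin^2\tau-V'(\cos\tau)\cos\tau.$$

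The first term is bounded by $2$ and the second is 4-Lipschitz. Thus $A_d(h'')\le2+2\pi/(d+1)$.

Since $h$ is even, $V$ is within $A_d(h)$ of an algebraic polynomial of degree at most $d$ on $[-1,1]$. By (6.1), two pairs with equal moments have expectations differing by at most $2A_d(h)$. Therefore

$$e_d\le\frac{\pi^2}{2(d+1)^2}\Big(1+\frac\pi{d+1}\Big).$$

*Lower estimate.* Fix an integer $q\ge1$ and $0<\theta<1$. Put $M=d+2q+1$ and

$$x_j=\cos(j\pi/M),\qquad\sigma_j=(-1)^j(1-x_j^2)^q,\qquad0\le j\le M.$$

The alternating sum over these nodes, with its end terms halved, annihilates polynomials of degree less than $M$. Hence $\sum\sigma_jp(x_j)=0$ whenever $\deg p\le d$.

Let $h_j$ be the distance from $x_j$ to the nearest other node. Then $h_j=(\pi/M)\sin(j\pi/M)+O(M^{-2})$ uniformly in $j$. The triples

$$\big(x_j,\ x_j,\ x_j^2/2+(-1)^j\theta h_j^2/4\big)$$

form an admissible set, since $\theta(h_i^2+h_j^2)/4<(x_i-x_j)^2/2$ for $i\ne j$. Testing against $\sigma$ and using Lemma 5.1 gives

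$$e_d\ge\frac\theta2\,\frac{\sum|\sigma_j|h_j^2}{\sum|\sigma_j|}.$$

Passing to the limit in these Riemann sums, we obtain

$$\liminf_{d\to\infty}d^2e_d\ge\frac{\theta\pi^2}2\,\frac{\int_0^\pi\sin^{2q+2}\tau\,d\tau}{\int_0^\pi\sin^{2q}\tau\,d\tau}=\frac{\theta\pi^2}{2}\cdot\frac{2q+1}{2q+2}.$$

Finally let $q\to\infty$ and $\theta\to1$. □

## 7. CONCLUSIONS

The Birge–Teboulle bound is the first member of a family of bounds that never exceed it and that converge to $E\phi(X)$ under its original hypotheses. For bounded $X$ and $Y$, the best worst-case error obtainable from joint moments of order $(k,\ell)$ is $RLn^2/((n+k)(n+\ell))$ up to absolute factors, and $C_{k,\ell}$ attains this order. The constants in Theorems 3.2 and 5.1 are far apart. We have found the exact asymptotic constant only on the line, for moments of a given total degree. As with (1.1), the bounds are most useful when the gradient integrals are easier to evaluate than $E\phi(X)$.
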